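\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{A short proof of robust recovery in compressed sensing with unknown errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
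The threshold in quadratically constrained basis pursuit is meant to dominate the noise, whose size is seldom known. Brugiapaglia, Adcock and Archibald showed that, for random sampling in a bounded orthonormal system, underestimating the noise costs only the shortfall times a polylogarithmic factor. We give a short, self-contained proof of their theorem. A single second moment replaces the spectral theory of heavy-tailed random matrices. A one-sided estimate, proved in full by a reduced form of entropic descent, replaces the restricted isometry theorem. Apart from elementary linear algebra, the only tools are Taylor's formula and the inequalities of Markov and Jensen. The constants are explicit, and the factor $\ln^2(s)$ in the number of measurements disappears.
\end{abstract}

\section{Introduction}

The basic task of \emph{Compressed Sensing} (CS) is to approximate a nearly sparse vector $\bx\in\mathbb{C}^N$ from data
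\begin{equation}
\by=\bA\bx+\bn,
\end{equation}
where $\bA\in\mathbb{C}^{m\times N}$ has few rows and $\bn\in\mathbb{C}^m$ is an error. \emph{Quadratically Constrained Basis Pursuit} (QCBP) with threshold $\eta\geq0$ returns
\begin{equation}
\label{eq:QCBP}
\hat{\bx}(\eta)\in\arg\min\{\|\bz\|_1:\ \|\bA\bz-\by\|_2\leq\eta\}.
\end{equation}
The classical theory \cite{FR} assumes $\|\bn\|_2\leq\eta$, so that $\bx$ is feasible. Brugiapaglia, Adcock and Archibald \cite[Theorem 6]{BAA} removed this assumption for random sampling in a \emph{Bounded Orthonormal System} (BOS). For sparsity $s$ up to roughly $\sqrt N$, and under a condition on the row norms of $\bA$, they obtained
\begin{equation}
\label{eq:goal}
\|\hat{\bx}(\eta)-\bx\|_2\lesssim\frac{\sigma_s(\bx)_1}{\sqrt s}+\eta+\cL^{\frac12}\max\{\|\bn\|_2-\eta,0\}
\end{equation}
with high probability from $m\approx s\cL$ samples. Here $\cL$ is polylogarithmic, and $\sigma_s(\bx)_1$ is the $\ell^1$-distance from $\bx$ to the $s$-sparse vectors.

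The proof, published in \cite[Theorem 4.12]{BA}, rests on two substantial probabilistic results. One is the \emph{Restricted Isometry Property} (RIP) of BOS matrices \cite[Theorem 12.32]{FR}, which requires Dudley's inequality, covering estimates and concentration for empirical processes. The other is an extension \cite[Theorem 4.6]{BA} of a singular value bound for heavy-tailed columns \cite[Theorem 5.62]{Ver}, which is based on decoupling and Rudelson's inequality. They are joined through the robust null space property, instance optimality and two kinds of quotient.

Our aim is to prove (\ref{eq:goal}) without any of these results (see Theorem~\ref{thm:main}). We use just two properties of $\bA$:
\begin{gather}
\|\bz\|_2\leq 11\|\bA\bz\|_2+\frac{\|\bz\|_1}{4\sqrt s},\quad\forall\bz\in\mathbb{C}^N,\label{eq:lower}\\
\tfrac mN\bA\bA^*\succeq\tfrac14\mathbf{I}.\label{eq:gram}
\end{gather}
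A few lines lead from them to (\ref{eq:goal}). Property (\ref{eq:gram}) follows from the second moment of one entry of the Gram matrix. Property (\ref{eq:lower}) is much easier to prove than the RIP, because it is one-sided and constant factors may be lost freely.

Several ideas come from earlier work. Correcting $\bx$ to a feasible point is the quotient argument of Wojtaszczyk \cite{Woj}, adapted to QCBP in \cite{BA}, where the correction is also bounded through the least singular value. Inequalities like (\ref{eq:lower}) are forms of the robust width property \cite{CM}.

The work closest to our proof of (\ref{eq:lower}) is that of Burstein, Iosevich and Krause \cite{BIK}. Their entropic descent keeps one potential across all amplitude levels, records the corrections, and counts the records on two independent samples. We use that mechanism. Their theorem is two-sided and has sharper logarithms, but it is stated for distinct rows drawn from a square matrix with unimodular entries. The version below applies to every BOS, and it reduces the construction to coordinate descent and the counting to one exponential moment. Further antecedents are the level sets of Haviv and Regev \cite{HR}, Zhang's covering bounds from online learning \cite{Zhang}, and the double sample of Vapnik and Chervonenkis \cite{VC}. No result from these papers is used in the proof.

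\section{Tools from random sampling}

We fix the sampling model in Section~\ref{sec:BOS} and establish (\ref{eq:lower}) in Section~\ref{sec:lower}. We write $[k]:=\{1,\ldots,k\}$, and $\conv$ denotes the convex hull. Throughout, $N\geq2$ and $m,s\geq1$ are integers and $\varepsilon\in(0,1)$.

\subsection{Bounded orthonormal systems}
\label{sec:BOS}

\begin{defn}[Sampling matrix and distortion]
Let $(\mathcal D,\nu)$ be a probability space. A BOS with constant $K\geq1$ is an orthonormal family $\phi_1,\ldots,\phi_N$ in $L^2(\nu)$ with $|\phi_j|\leq K$ everywhere. For independent points $\tau_1,\ldots,\tau_m$ of law $\nu$, its \emph{sampling matrix} has entries $A_{kj}:=m^{-1/2}\phi_j(\tau_k)$. Its \emph{distortion parameter} is
\begin{equation}
\xi:=\E\max_{k\in[m]}\bigg|\frac1N\sum_{j=1}^N|\phi_j(\tau_k)|^2-1\bigg|.
\end{equation}
\end{defn}

\subsection{A lower estimate by entropic descent}
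\label{sec:lower}

We first show that the squared entries of any vector in a convex hull are comparable to an average of indicators of sets with short names. The weights of this average are
\[
p_j:=3\cdot4^{-j}\quad(j\geq1),\qquad\text{so that}\quad\sum_{j\geq l}p_j=4^{1-l}.
\]

\begin{lem}[Short names for level sets]
\label{lem:words}
Let $V\subset[-1,1]^{2m}$ be finite and nonempty. One can assign a set $S(\omega)\subseteq[2m]$ to each word $\omega$ in an alphabet of $4m+1$ letters, so that the following holds. For each $\bv\in\conv V$ there are nonempty words $\omega_1,\omega_2,\ldots$ with
\begin{gather}
\frac{v_i^2}{9}\leq\sum_{j\geq1}p_j\mathbf 1_{\{i\in S(\omega_j)\}}\leq4v_i^2,\quad\forall i\in[2m],\label{eq:sandwich}\\
\sum_{j\geq1}p_j|\omega_j|\leq\frac43+8\ln|V|,\label{eq:length}
\end{gather}
where $|\omega|$ is the length of $\omega$.
\end{lem}

\begin{IEEEproof}
For $\bw\in\mathbb{R}^{2m}$, let
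\[
\Psi(\bw):=\ln\sum_{\ba\in V}\exp\langle\ba,\bw\rangle .
\]
The letters are the instructions ``halve $t$'', ``add $t$ to $w_i$'' and ``subtract $t$ from $w_i$'', for $i\in[2m]$. Given $\omega$, execute it starting from $(\bw,t)=(\mathbf 0,1)$, and use the final state to define
\[
S(\omega):=\{i:|\partial_i\Psi(\bw)|>2t\}.
\]

Now fix $\bv\in\conv V$ and put $P(\bw):=\Psi(\bw)-\langle\bv,\bw\rangle$. Then $P(\mathbf 0)=\ln|V|$, and $P\geq0$ because $\langle\bv,\bw\rangle\leq\max_{\ba\in V}\langle\ba,\bw\rangle$. Moreover, $\partial_i^2P(\bw)$ is the variance of $a_i$ under weights proportional to $\exp\langle\ba,\bw\rangle$, so it is at most $1$. By Taylor's formula, whenever $|\partial_iP(\bw)|>t$, one of the two moves $w_i\mapsto w_i\pm t$ lowers $P$ by at least $t^2/2$.

Start from $(\mathbf 0,1)$. In stage $j=1,2,\ldots$, halve $t$, so that $t=2^{-j}$, and then make such moves until none of the derivatives $|\partial_iP(\bw)|$ exceeds $t$. Since $P\geq0$, the number $k_j$ of moves in stage $j$ is finite, and
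\[
\sum_{j\geq1}4^{-j}k_j\leq2\ln|V|.
\]
Let $\omega_j$ list all the instructions of the first $j$ stages. Then $|\omega_j|=\sum_{l\leq j}(1+k_l)$, whence
\[
\sum_{j\geq1}p_j|\omega_j|=\sum_{l\geq1}4^{1-l}(1+k_l)\leq\frac43+8\ln|V|.
\]

At the end of stage $j$ we have $|\partial_i\Psi(\bw)-v_i|\leq2^{-j}$ for all $i$. Therefore
\[
\{i:|v_i|/3>2^{-j}\}\subseteq S(\omega_j)\subseteq\{i:|v_i|>2^{-j}\}.
\]
This gives (\ref{eq:sandwich}), because
\[
b^2\leq\sum_{j\geq1:\,2^{-j}<b}p_j\leq4b^2,\quad\forall b\in[0,1].
\]
Indeed, for $b>0$ the sum is $(2^{1-l})^2$, where $l$ is its first index, and $b\leq2^{1-l}<2b$.
\end{IEEEproof}

A set with a short name cannot be much better represented in one random sample than in another. This yields the following inequality.

\begin{prop}[One-sided sampling inequality]
\label{prop:sampling}
Let $\cF$ be a finite nonempty set of measurable functions $\mathcal D\to[-1,1]$, and let $B:=(\frac43+8\ln|\cF|)\ln(10m)$. With probability at least $1-\varepsilon$, every $f\in\conv\cF$ satisfies
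\begin{equation}
m\int f^2\,d\nu\leq108\sum_{i=1}^mf(\tau_i)^2+18\Big(B+\ln\frac1\varepsilon\Big).
\end{equation}
\end{prop}

\begin{IEEEproof}
Draw $m$ further independent points $\tau_{m+1},\ldots,\tau_{2m}$ of law $\nu$. Fix all $2m$ points for the moment, and apply Lemma~\ref{lem:words} to $V:=\{(f(\tau_i))_{i\in[2m]}:f\in\cF\}$.

Form $T\subset[2m]$ by choosing one element of each pair $\{i,m+i\}$, using independent fair coins. For a fixed $S\subseteq[2m]$, set
\[
X(S):=|S\setminus T|-3|S\cap T|.
\]
Then $\E_T\,e^{X(S)/2}\leq1$. In fact, this expectation is a product over the pairs, and a pair with $0$, $1$ or $2$ elements in $S$ contributes $1$, $\frac12(e^{1/2}+e^{-3/2})<1$ or $e^{-1}$, respectively. There are at most $(5m)^k$ words of length $k$, so the sum over nonempty words
\[
Z:=\sum_{\omega}(10m)^{-|\omega|}e^{X(S(\omega))/2}
\]
has $\E_TZ\leq\sum_{k\geq1}2^{-k}=1$. Each term is at most $Z$, that is,
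\[
X(S(\omega))\leq2|\omega|\ln(10m)+2\ln Z .
\]
Given $f\in\conv\cF$, average this over the words $\omega_j$ of $\bv=(f(\tau_i))_{i\in[2m]}$, with weights $p_j$. By (\ref{eq:sandwich}) and (\ref{eq:length}),
\[
\frac19\sum_{i\notin T}f(\tau_i)^2-12\sum_{i\in T}f(\tau_i)^2\leq2B+2\ln Z.
\]
Consequently,
\[
\Delta_T:=\sup_{f\in\conv\cF}\bigg(\sum_{i\notin T}f(\tau_i)^2-108\sum_{i\in T}f(\tau_i)^2\bigg)
\]
satisfies $\E_T\,e^{\Delta_T/18}\leq e^B\,\E_TZ\leq e^B$.

Now let the points be random. They are independent and identically distributed, so $\Delta_T$ has the law of $\Delta_{[m]}$, and $\E\,e^{\Delta_{[m]}/18}\leq e^B$. The quantity
\[
\Delta:=\sup_{f\in\conv\cF}\bigg(m\int f^2\,d\nu-108\sum_{i=1}^mf(\tau_i)^2\bigg)
\]
is at most $\E[\Delta_{[m]}\mid\tau_1,\ldots,\tau_m]$. Jensen's inequality gives $\E\,e^{\Delta/18}\leq e^B$, and Markov's inequality finishes the proof.
\end{IEEEproof}

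\begin{cor}[Lower estimate for a BOS]
\label{cor:lower}
The sampling matrix of a BOS satisfies (\ref{eq:lower}) with probability at least $1-\varepsilon/2$, provided that
\begin{equation}
\label{eq:mcond}
m\geq2^{15}K^2s\Lambda,\quad\Lambda:=\max\Big\{\ln(10m)\ln N,\ \ln\frac1\varepsilon\Big\}.
\end{equation}
\end{cor}

\begin{IEEEproof}
Use Proposition~\ref{prop:sampling} with $\varepsilon/2$ in place of $\varepsilon$ and
\[
\cF:=\{\pm K^{-1}\operatorname{Re}\phi_j,\ \pm K^{-1}\operatorname{Im}\phi_j:j\in[N]\}.
\]
For $\bz\neq\mathbf 0$, the real and imaginary parts of the function $(\sqrt2K\|\bz\|_1)^{-1}\sum_jz_j\phi_j$ lie in $\conv\cF$. Adding the two resulting inequalities and using orthonormality, we get
\[
\|\bz\|_2^2\leq108\|\bA\bz\|_2^2+\frac{72K^2}{m}\Big(B+\ln\frac2\varepsilon\Big)\|\bz\|_1^2 .
\]
Since $|\cF|\leq4N\leq N^3$ and $\frac43\leq2\ln N$, we have $B\leq26\Lambda$. Also $\ln(2/\varepsilon)\leq2\Lambda$. As $72\cdot28\leq2^{11}$, the coefficient of $\|\bz\|_1^2$ is at most $1/(16s)$. Take square roots.
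\end{IEEEproof}

\section{Robustness analysis}

It remains to show that (\ref{eq:lower}) and (\ref{eq:gram}) control the recovery error, and that (\ref{eq:gram}) is likely to hold.

\subsection{The least singular value}

We begin with the deterministic step.

\begin{prop}[Deterministic error estimate]
\label{prop:det}
Suppose that $\bA$ satisfies (\ref{eq:lower}) and (\ref{eq:gram}), with $s\leq N$. For any $\bx$, $\bn$ and $\eta\geq0$, put $r:=\max\{\|\bn\|_2-\eta,0\}$. Then (\ref{eq:QCBP}) is feasible, and each minimizer obeys
\begin{equation}
\label{eq:det}
\|\hat{\bx}(\eta)-\bx\|_2\leq\frac{\sigma_s(\bx)_1}{\sqrt s}+44\eta+\Big(22+\sqrt{\frac ms}\Big)r.
\end{equation}
\end{prop}

\begin{IEEEproof}
Choose a multiple $\be$ of $\bn$ with $\|\be\|_2=r$ and $\|\bn-\be\|_2\leq\eta$, and set $\bu:=\bA^*(\bA\bA^*)^{-1}\be$. Then $\bA\bu=\be$, so $\bx+\bu$ is feasible. By (\ref{eq:gram}),
\[
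\|\bu\|_1^2\leq N\|\bu\|_2^2=N\be^*(\bA\bA^*)^{-1}\be\leq4mr^2 .
\]
Let $\bh:=\hat{\bx}(\eta)-\bx$, and let $J$ index $s$ largest entries of $\bx$ in modulus. Minimality and the triangle inequality give
\begin{align*}
2\sqrt m\,r&\geq\|\bx+\bh\|_1-\|\bx\|_1\\
&\geq\|\bh\|_1-2\|\bh_J\|_1-2\sigma_s(\bx)_1 .
\end{align*}
Moreover, $\|\bh_J\|_1\leq\sqrt s\|\bh\|_2$ and $\|\bA\bh\|_2\leq\eta+\|\bn\|_2\leq2\eta+r$. Thus (\ref{eq:lower}) yields
\[
\|\bh\|_2\leq11(2\eta+r)+\frac{\|\bh\|_2}2+\frac{\sigma_s(\bx)_1+\sqrt m\,r}{2\sqrt s},
\]
which rearranges to (\ref{eq:det}).
\end{IEEEproof}

Condition (\ref{eq:gram}) says that the least singular value of $\sqrt{m/N}\,\bA^*$ is at least $1/2$. When $m$ is small compared with $\sqrt N$, the Frobenius norm is enough to verify it.

\begin{prop}[Second moment of the Gram matrix]
\label{prop:gram}
The sampling matrix of a BOS satisfies (\ref{eq:gram}) with probability at least $1-4\xi-4m^2/N$.
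\end{prop}

\begin{IEEEproof}
The matrix $\bG:=\frac mN\bA\bA^*$ has entries
\[
G_{kl}=\frac1N\sum_{j=1}^N\phi_j(\tau_k)\overline{\phi_j(\tau_l)}.
\]
For $k\neq l$, independence and orthonormality give
\[
\E|G_{kl}|^2=\frac1{N^2}\sum_{i,j=1}^N\bigg|\int\phi_i\overline{\phi_j}\,d\nu\bigg|^2=\frac1N .
\]
By Markov's inequality, outside an event of probability at most $4\xi+4m^2/N$,
\[
\max_k|G_{kk}-1|\leq\frac14\quad\text{and}\quad\sum_{k\neq l}|G_{kl}|^2\leq\frac14 .
\]
The off-diagonal part of $\bG$ then has operator norm at most $1/2$. Hence every eigenvalue of $\bG$ is at least $\frac34-\frac12$.
\end{IEEEproof}

\subsection{Recovery error estimate}

We can now state and prove the main result.

\begin{thm}[Robust recovery for QCBP]
\label{thm:main}
Take a BOS of $N$ functions with constant $K$, and any number
\begin{equation}
\label{eq:Lstar}
\cL\geq\cL_*:=K^2\max\Big\{\ln(4K^2s\ln N)\ln N,\ \ln\frac1\varepsilon\Big\}.
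\end{equation}
Let $\bA$ be its sampling matrix with $m=\lceil d\,s\cL\rceil$ rows, where $d:=10^6$. Assume that, for some $D_1\geq0$,
\begin{equation}
\label{eq:hyp}
\xi\leq D_1\sqrt{\frac{m^2\ln m}{N}}\quad\text{and}\quad s\leq\frac{\varepsilon\sqrt N}{c\,\cL\ln^{\frac12}(N)},
\end{equation}
where $c:=16d(1+D_1)$. Then, with probability at least $1-\varepsilon$, the following holds for all $\bx\in\mathbb{C}^N$, $\bn\in\mathbb{C}^m$ and $\eta\geq0$. Problem (\ref{eq:QCBP}) is feasible, and every minimizer satisfies
\begin{multline}
\label{eq:main}
\|\hat{\bx}(\eta)-\bx\|_2\leq\frac{\sigma_s(\bx)_1}{\sqrt s}+44\eta\\
+1500\,\cL^{\frac12}\max\{\|\bn\|_2-\eta,0\}.
\end{multline}
\end{thm}

\begin{IEEEproof}
Put $a:=4K^2s\ln N>e$. Then $\cL\geq\ln2$, and so $s\leq m\leq2ds\cL$.

We first check (\ref{eq:mcond}). We have $m\geq m_0:=\frac d4a\ln a$ and $\ln(10m_0)\leq15+2\ln a\leq17\ln a$. Since $t/\ln(10t)$ increases for $t\geq1$,
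\[
\frac{m}{\ln(10m)}\geq\frac{m_0}{17\ln a}=\frac d{17}K^2s\ln N\geq2^{15}K^2s\ln N .
\]
Also $m\geq dK^2s\ln(1/\varepsilon)$. By Corollary~\ref{cor:lower}, (\ref{eq:lower}) fails with probability at most $\varepsilon/2$.

Next, let $\gamma:=2d/c=1/(8+8D_1)$. The second condition in (\ref{eq:hyp}) gives $m\leq\gamma\varepsilon\sqrt{N/\ln N}\leq N$. Hence
\[
\xi\leq D_1\gamma\varepsilon\quad\text{and}\quad\frac{m^2}N\leq\frac{\gamma^2\varepsilon^2}{\ln2}\leq\gamma\varepsilon .
\]
By Proposition~\ref{prop:gram}, (\ref{eq:gram}) fails with probability at most $4(1+D_1)\gamma\varepsilon=\varepsilon/2$.

When both properties hold, Proposition~\ref{prop:det} applies, and $22+\sqrt{m/s}\leq22+\sqrt{2d\cL}\leq1500\,\cL^{\frac12}$.
\end{IEEEproof}

Three remarks relate this statement to \cite[Theorem 6]{BAA}.

First, it contains that theorem. The logarithmic factor proposed there is
\begin{equation}
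\label{eq:Lold}
4K^2\max\Big\{\ln^2(s)\ln(4K^2s\ln N)\ln N,\ \ln\frac1\varepsilon\Big\},
\end{equation}
which is at least $\cL_*$ for $s\geq2$, since $4\ln^22>1$. The additional hypothesis $\xi\leq D_2$ of \cite{BAA} is not needed, and $c$ does not depend on $K$. We have not tried to optimize the constants.

Second, (\ref{eq:Lold}) has to be read with $s\geq2$. At $s=1$ it makes $m$ independent of $N$. For the Walsh system with $N>2^m$, two columns of $\bA$ then coincide, and no decoder recovers all $1$-sparse vectors. The choice $\cL=\cL_*$ covers $s=1$ as well.

Third, a reader who accepts the RIP theorem for BOSs, as \cite{BAA,BA} do, can skip Section~\ref{sec:lower} and obtain the result with the factor (\ref{eq:Lold}) and other universal constants. Suppose that $\bA$ has restricted isometry constant at most $1/2$ at order $121s$. Split $\bz$ into blocks $\bz^0,\bz^1,\ldots$ of $121s$ entries of decreasing modulus. Then $\sum_{k\geq1}\|\bz^k\|_2\leq\|\bz\|_1/(11\sqrt s)$, so
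\[
\|\bz\|_2\leq\sqrt2\,\|\bA\bz\|_2+\frac{1+\sqrt3}{11\sqrt s}\|\bz\|_1,
\]
and (\ref{eq:lower}) follows. On that route, Propositions~\ref{prop:det} and~\ref{prop:gram} carry the whole argument.

\subsection{Applications}

We close with the two systems treated in \cite{BAA}.

\subsubsection{The Fourier system}
Here $K=1$ and $\xi=0$. Corollary~\ref{cor:lower} and Proposition~\ref{prop:gram} show that (\ref{eq:det}) holds with probability at least $1-\varepsilon$ whenever
\[
2^{15}s\Lambda\leq m\leq\sqrt{\varepsilon N/8}.
\]
For $\varepsilon\leq1/2$, the upper limit has the right order. Independent sampling from the $N$ rows of the discrete Fourier matrix repeats a row with probability at least $1-\exp(-m(m-1)/(2N))$. In that case $\bA$ is not onto, and (\ref{eq:QCBP}) with $\eta=0$ is infeasible for some $\bn$. The second moment therefore loses only a constant factor in this example.

\subsubsection{The Chebyshev system}
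Here $K=\sqrt2$, and $\xi\lesssim\sqrt{m/N}$ by \cite[Proposition 5.1]{BA}. The first condition in (\ref{eq:hyp}) thus holds with a universal $D_1$. Theorem~\ref{thm:main} applies with $m\approx s\cL_*$ samples throughout the stated range of $s$.

\end{document}
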